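# A Short Proof of Convergence for the Artificial Atom Method, with a Correction for Periodicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brockwell and Kadane (2002) obtain regeneration times by running an ergodic Markov chain on a space with one extra state and then deleting the visits to that state. Their main theorem says that the resulting process is a regenerative Markov chain which converges in total variation to the target distribution. A three-state example shows that the convergence assertion is false as stated. Under the original hypotheses we prove all of the other assertions, and we prove that convergence holds if and only if the possible tour lengths have greatest common divisor one. Both of the samplers proposed by Brockwell and Kadane meet this condition. The proof is self-contained and works on any measurable space. Its main step is to expand a square and sum, and it uses no ergodic theorem, renewal theorem, coupling or Fourier analysis.

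**Keywords:** Markov chain Monte Carlo, regeneration, artificial atom, renewal equation, periodicity, total variation

## 1 Introduction

The output of a Markov chain Monte Carlo sampler is easiest to analyse when it can be cut into independent and identically distributed (i.i.d.) tours. Mykland et al. (1995) locate suitable cuts using the splitting construction of Nummelin (1978). Brockwell and Kadane (2002, 2005) proceed differently. They adjoin a state $\alpha$, simulate a chain whose limit is a mixture of the target $\pi$ and a point mass at $\alpha$, and erase each occurrence of $\alpha$. The erasures mark the cuts. Theorem 2.1 of their 2002 paper asserts that the erased sequence is a regenerative Markov chain, and that it is ergodic with limiting distribution $\pi$.

Their argument computes the new kernel, checks invariance, and argues for irreducibility, aperiodicity and Harris recurrence. It then appeals to the Aperiodic Ergodic Theorem (Meyn and Tweedie, 1993, Theorem 13.0.1), which carries most of the difficulty. Since the chain regenerates, one could appeal instead to the renewal theorem of Erdős, Feller and Pollard (1949). That theorem has to be proved in its turn, usually by extracting subsequences (Feller, 1968), by coupling (Lindvall, 1992), or by Fourier analysis (see Koga, 2024, for a recent elementary version). Forré (2026) gives another self-contained route to convergence theorems for Markov chains, based on Lebesgue decompositions of the iterated kernel.

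There is also a problem with the statement. Erasing a state can make an aperiodic chain periodic, so **the ergodicity assertion of the 2002 theorem is false without a further condition**. Lee et al. (2014, Section 4.1) quote the journal version as giving an irreducible, Harris recurrent chain with invariant distribution $\pi$. That formulation is correct, and it is also proved below. We work from the 2002 text and make no claim about the wording of the journal version.

This paper proves every true part of the theorem under its original hypotheses, including ergodicity in exactly the cases where it holds. The simplification comes from one inequality. If $f_k$ is the probability that a tour has length $k$, and $u_n$ is the probability that a tour ends just before time $n$, then

$$\sum_{n\ge1}\sum_{k\ge1} f_k\,(u_n-u_{n-k})^2\le 2 .$$

This takes two lines to verify, and dominated convergence then finishes the argument.

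The other ingredients are known. The kernel of the erased chain is due to Brockwell and Kadane. The series for $\pi$ and the last-exit decomposition used below are standard (Nummelin, 1984; Meyn and Tweedie, 1993; Hobert and Robert, 2004). So is the reduction of renewal limits to $u_n-u_{n-1}\to0$ (see, e.g., Koga, 2024, Lemma 3.1). The use of squares also has precedents. It is a discrete, quadratic counterpart of the relative entropy method for renewal equations (Michel et al., 2005; Gwiazda and Wiedemann, 2016), and it is close in spirit to second-moment proofs of the Choquet–Deny theorem (Raugi, 1984). Aaronson (2013, Proposition 8.3) obtains square summability of renewal increments from Parseval's formula, under an additional condition on $\{f_k\}$. Our contribution is the corrected theorem and its direct derivation from the inequality above.

Section 2 states the result, Section 3 applies it to the samplers, and Section 4 gives the counterexample. Section 5 compares the argument with earlier ones. The complete proof is in Appendix A.

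## 2 The Method

Let $\pi$ be a probability measure on a measurable space $E$. Adjoin a measurable point $\alpha\notin E$, and for some $p\in(0,1)$ put

$$E^*=E\cup\{\alpha\},\qquad \pi_p^*=(1-p)\pi+p\,\delta_\alpha . \tag{1}$$

Let $\{Y_t\}$ be a Markov chain on $E^*$ with kernel $P$. Following Brockwell and Kadane, we call it *ergodic with limiting distribution* $\pi_p^*$ if, in total variation norm,

$$\|P^n(x,\cdot)-\pi_p^*\|\to0\quad\text{for every state }x. \tag{2}$$

The same terminology applies to chains on $E$.

Let $\{Z_t,\ t\ge0\}$ be the sequence left when every $\alpha$ is erased from $\{Y_t\}$. Its *tours* are the maximal runs of consecutive values of $\{Y_t\}$ in $E$. Write $N_1,N_2,\dots$ for their lengths, and set

$$T_0=0,\qquad T_j=N_1+\dots+N_j,\qquad d=\gcd\{k\ge1:\Pr(N_1=k)>0\}.$$

Condition (2) forces $P(\alpha,E)>0$, since otherwise $P^n(\alpha,\{\alpha\})=1$ for all $n$. For $x\in E$ and measurable $A\subseteq E$ we can therefore define

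$$K(x,A)=P(x,A),\qquad s(x)=P(x,\{\alpha\})=1-K(x,E),\qquad \nu(A)=\frac{P(\alpha,A)}{P(\alpha,E)}, \tag{3}$$

and

$$Q(x,A)=K(x,A)+s(x)\,\nu(A). \tag{4}$$

For a measure $\mu$ we write $\mu(s)=\int s\,d\mu$ and $\mu K=\int\mu(dx)K(x,\cdot)$, and similarly for other kernels.

**Theorem 2.1** *Let $\{Y_t\}$ start at $\alpha$ and be ergodic with limiting distribution $\pi_p^*$.*

1. *$\{Z_t\}$ is a Markov chain on $E$ with initial distribution $\nu$ and kernel $Q$, and $\pi Q=\pi$. From any starting point, a chain with kernel $Q$ almost surely visits any given set of positive $\pi$-measure infinitely often. Thus it is $\pi$-irreducible and Harris recurrent.*

2. *The tours are almost surely finite and are i.i.d., and the $T_j$ are regeneration times. That is, $\{Z_{T_j+t},\ t\ge0\}$ has the same law for every $j$ and is independent of $(T_j,Z_0,\dots,Z_{T_j-1})$.*

3. *For every probability measure $\mu$ on $E$,*
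$$\Big\|\frac1d\sum_{r=0}^{d-1}\mu Q^{n+r}-\pi\Big\|\to0\qquad(n\to\infty). \tag{5}$$
*The chain $\{Z_t\}$ is ergodic with limiting distribution $\pi$ if and only if $d=1$.*

The proof is given in Appendix A.

## 3 Simulation Algorithms

The following consequence of Theorem 2.1, also proved in Appendix A, shows that the condition $d=1$ costs nothing in the intended applications.

**Corollary 3.1** *Under the hypotheses of Theorem 2.1, suppose that for all measurable $A\subseteq E$,*

$$\pi(A)>0\ \Longrightarrow\ P(\alpha,A)>0. \tag{6}$$

*Then $d=1$, so $\{Z_t\}$ is ergodic with limiting distribution $\pi$.*

We check (6) for the two constructions in Section 3.2 of Brockwell and Kadane (2002), with the tuning parameter held fixed. Let $\gamma$ be the unnormalized density of $\pi$, and let $\kappa>0$ be the weight given to $\alpha$.

### 3.1 The Metropolis-Hastings Construction

Here the proposal $g$ is required to satisfy $g(y,\alpha)>0$ for all $y\in E$, and $g(\alpha,A)>0$ whenever $\pi(A)>0$. A proposed move from $\alpha$ to $y$ is accepted with probability

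$$\min\Big\{1,\frac{\gamma(y)\,g(y,\alpha)}{\kappa\, g(\alpha,y)}\Big\},$$

which is positive when $\gamma(y)>0$. If $\pi(A)>0$, then $A\cap\{\gamma>0\}$ has positive $\pi$-measure, so the proposal falls in it with positive probability. Hence (6) holds.

### 3.2 The Hybrid Construction

Here a move from $\alpha$ is proposed from a density $\phi$ equivalent to $\pi$. It is accepted with probability $\min\{1,\gamma(y)/(\kappa\phi(y))\}$. This is again positive when $\gamma(y)>0$, and (6) follows in the same way.

## 4 Examples

Neither example is used in the proof.

### 4.1 A Periodic Erased Chain

Take $E=\{1,2\}$ and, with the states in the order $\alpha,1,2$, let

$$P=\begin{pmatrix}1/2&1/2&0\\0&0&1\\1&0&0\end{pmatrix}.$$

This finite chain is irreducible and has a loop at $\alpha$, so it is ergodic. Its limit is $(1/2,1/4,1/4)$, which is $\pi_p^*$ with $p=1/2$ and $\pi$ uniform. All hypotheses of the original theorem hold. However, the erased sequence is

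$$1,2,1,2,1,2,\dots$$

with probability one, and it has no limiting distribution.

The original proof deduces aperiodicity from its inequality (24), which says that $Q\ge P$ on $E$. This gives $Q^n\ge K^n$, but it does not give $Q^n\ge P^n$ on $E$, because erasure shortens the paths that pass through $\alpha$.

### 4.2 Arbitrary Tour Lengths

Let $\{f_k\}$ be any distribution on $E=\{1,2,\dots\}$ with finite mean $m$. From $\alpha$, stay put with probability $1/2$ and jump to $k$ with probability $f_k/2$. From $k\ge2$ move to $k-1$, and from $1$ move to $\alpha$. The state $\alpha$ is reached from everywhere, has a loop, and has finite mean return time. The chain is therefore ergodic, by the classical theorem for countable chains.

The tour lengths have distribution $\{f_k\}$, and $\pi(\{1\})=1/m$. When $d=1$, the conclusion $\Pr(Z_{n-1}=1)\to1/m$ is the finite-mean renewal theorem for $\{f_k\}$. Quoting the renewal theorem would thus leave out the main difficulty, and Appendix A does not use it.

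## 5 Discussion

The Markov and regenerative properties of $\{Z_t\}$ follow quickly from the strong Markov property in any treatment. Proofs differ in how they turn the arithmetic condition $d=1$ into convergence.

The usual coupling proof first shows that all large integers are sums of possible tour lengths. It then establishes recurrence for a pair of independent copies and joins them when they meet. The subsequence proof uses the same arithmetic fact, together with a diagonal extraction and a maximum principle. The Fourier proof shows that a generating function has no zero on the closed unit disc, passes to the boundary, and applies the Riemann–Lebesgue lemma. To use the criterion of Forré (2026), one would have to verify its two asymptotic conditions for $Q$ and then rely on the proof of the criterion itself.

Here that work is done by the identity (11) below. The only arithmetic required is that a subgroup of $\mathbb Z$ contains the greatest common divisor of any set of its elements. The initial distribution is arbitrary throughout, and the periodic case is covered by the same lines. Irreducibility and Harris recurrence are by-products and play no part in the convergence argument.

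## A Appendix

We assume the hypotheses of Theorem 2.1 throughout. Beyond elementary probability, the tools are the strong Markov property and dominated convergence.

### A.1 Reaching the Artificial Atom

**Lemma A.1** *For every probability measure $\mu$ on $E$,*

$$\mu K^n(E)\to0. \tag{7}$$

*Moreover $c:=\pi(s)$ is positive, $\pi Q=\pi$, and*

$$\pi=c\sum_{k\ge0}\nu K^k . \tag{8}$$

**Proof:** Let $w(x)=\lim_n K^n(x,E)$ be the probability of never reaching $\alpha$ from $x\in E$, and let $M=\sup_x w(x)\le1$. By the Markov property and (2),

$$w(x)=\int_E K^n(x,dy)\,w(y)\le M\,P^n(x,E)\to M(1-p).$$

Hence $M\le M(1-p)$, so $M=0$. Dominated convergence gives (7).

Letting $n\to\infty$ in $P^{n+1}=P^nP$ gives $\pi_p^*=\pi_p^*P$. Restricted to $E$ and divided by $1-p$, this reads

$$\pi=\pi K+\frac{p\,P(\alpha,E)}{1-p}\,\nu .$$

Comparing total masses shows that the positive coefficient of $\nu$ equals $\pi(s)=c$. Thus $\pi=\pi K+c\nu=\pi Q$. Iteration gives $\pi=\pi K^n+c\sum_{k<n}\nu K^k$, and (8) follows from (7). $\square$

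### A.2 Erasing the Artificial Atom

**Proof of Theorem 2.1, parts 1 and 2:** Almost surely, every stay of $\{Y_t\}$ in $E$ ends, by (7), and every stay at $\alpha$ ends, since $P(\alpha,E)>0$. So there are infinitely many tours, all finite.

From $\alpha$, the next value in $E$ has law $\nu$. From $x\in E$, the next value in $E$ is reached either directly or through $\alpha$, so it has law $K(x,\cdot)+s(x)\nu=Q(x,\cdot)$. The strong Markov property at the successive visits to $E$ shows that $\{Z_t\}$ is a Markov chain with initial law $\nu$ and kernel $Q$. The same property at the successive entries into $\alpha$ from $E$ shows that the tours are i.i.d. This proves part 2, since $(T_j,Z_0,\dots,Z_{T_j-1})$ is determined by the first $j$ tours and $\{Z_{T_j+t}\}$ is the concatenation of the rest.

Invariance was shown in Lemma A.1. If $\pi(A)>0$, then by (8) there is a $k$ with

$$\Pr(N_1>k,\ Z_k\in A)=\nu K^k(A)>0 .$$

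Hence infinitely many of the i.i.d. tours meet $A$, almost surely. Starting $\{Y_t\}$ at $x\in E$ produces the $Q$-chain started at $x$, and by (7) this only places a finite run in front of the tours. This completes part 1. $\square$

### A.3 Convergence

**Proof of Theorem 2.1, part 3:** Fix $\mu$. Put $u_n=\mu Q^{n-1}(s)\in[0,1]$ for $n\ge1$, and $u_n=0$ for $n\le0$. By (4), $\mu Q^n=\mu Q^{n-1}K+u_n\nu$ for $n\ge1$, so by induction

$$\mu Q^n=\mu K^n+\sum_{k\ge0}u_{n-k}\,\nu K^k,\qquad n\ge0. \tag{9}$$

Integrating $s$ against (9) at time $n-1$ gives

$$u_n=b_n+\sum_{k\ge1}f_k\,u_{n-k},\qquad n\ge1, \tag{10}$$

where $b_n=\mu K^{n-1}(s)$ and $f_k=\nu K^{k-1}(s)=\Pr(N_1=k)$. Since $b_n=\mu K^{n-1}(E)-\mu K^n(E)$, (7) gives $\sum_n b_n=1$. Likewise $\sum_k f_k=1$.

Now expand the square below and use (10) in the cross term:

$$\begin{aligned}\sum_{k\ge1}f_k(u_n-u_{n-k})^2&=u_n^2-2u_n(u_n-b_n)+\sum_{k\ge1}f_ku_{n-k}^2\\&=2b_nu_n+\sum_{k\ge1}f_k\,(u_{n-k}^2-u_n^2).\end{aligned} \tag{11}$$

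Sum over $1\le n\le m$. The last term contributes at most zero, because $\sum_{n=1}^m u_{n-k}^2\le\sum_{n=1}^m u_n^2$ for each $k\ge1$. Letting $m\to\infty$, we obtain

$$\sum_{n\ge1}\sum_{k\ge1}f_k(u_n-u_{n-k})^2\le2\sum_{n\ge1}b_n=2 . \tag{12}$$

Therefore $u_n-u_{n-k}\to0$ whenever $f_k>0$. The integers $k$ for which $u_n-u_{n-k}\to0$ form a subgroup of $\mathbb Z$, so $d$ is one of them.

Write

$$\bar u_n=\frac1d\sum_{r=0}^{d-1}u_{n+r}\quad(n\in\mathbb Z),\qquad \bar\mu_n=\frac1d\sum_{r=0}^{d-1}\mu Q^{n+r}\quad(n\ge0).$$

When $d=1$ these are just $u_n$ and $\mu Q^n$. We have $\bar u_{n+1}-\bar u_n=(u_{n+d}-u_n)/d\to0$, so $\bar u_{n-k}-\bar u_n\to0$ for every fixed $k$. Average (9) over the times $n,\dots,n+d-1$, and subtract $\bar u_n/c$ times (8). This gives

$$\Big\|\bar\mu_n-\frac{\bar u_n}{c}\,\pi\Big\|\le\mu K^n(E)+\sum_{k\ge0}|\bar u_{n-k}-\bar u_n|\;\nu K^k(E). \tag{13}$$

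The right side tends to zero by (7) and dominated convergence, since $|\bar u_{n-k}-\bar u_n|\le1$ and $\sum_k\nu K^k(E)=1/c$. As $\bar\mu_n$ and $\pi$ both have mass one, it follows that $\bar u_n/c\to1$. This proves (5). If $d=1$, taking $\mu=\delta_x$ gives ergodicity.

Conversely, suppose that $d>1$, and take $\mu=\nu$. Then $b_n=f_n$, and induction in (10) shows that $u_n=0$ unless $d$ divides $n$. Ergodicity with limit $\pi$ would give $u_n=\nu Q^{n-1}(s)\to\pi(s)=c>0$ by dominated convergence, which is impossible. $\square$

**Proof of Corollary 3.1:** By Lemma A.1, the set $\{s>0\}$ has positive $\pi$-measure. By (6) it has positive $\nu$-measure. Hence $\Pr(N_1=1)=\nu(s)>0$, and $d=1$. $\square$

## References

Aaronson, J. (2013). Rational weak mixing in infinite measure spaces. *Ergodic Theory and Dynamical Systems* 33, 1611–1643. Numbering as in arXiv:1105.3541.

Brockwell, A. E. and Kadane, J. B. (2002). Identification of regeneration times in MCMC simulation, with application to adaptive schemes. Carnegie Mellon University, version of December 13, 2002.

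Brockwell, A. E. and Kadane, J. B. (2005). Identification of regeneration times in MCMC simulation, with application to adaptive schemes. *Journal of Computational and Graphical Statistics* 14, 436–458.

Erdős, P., Feller, W. and Pollard, H. (1949). A property of power series with positive coefficients. *Bulletin of the American Mathematical Society* 55, 201–204.

Feller, W. (1968). *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed. Wiley.

Forré, P. (2026). A direct route to Markov chain convergence via asymptotic equivalence with the target. arXiv:2608.03353.

Gwiazda, P. and Wiedemann, E. (2016). Generalized entropy method for the renewal equation with measure data. arXiv:1604.07657.

Hobert, J. P. and Robert, C. P. (2004). A mixture representation of $\pi$ with applications in Markov chain Monte Carlo and perfect sampling. *Annals of Applied Probability* 14, 1295–1305.

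Koga, T. (2024). A proof of basic limit theorem of renewal theory. arXiv:2402.17953.

Lee, A., Doucet, A. and Łatuszyński, K. (2014). Perfect simulation using atomic regeneration with application to Sequential Monte Carlo. arXiv:1407.5770.

Lindvall, T. (1992). *Lectures on the Coupling Method*. Wiley.

Meyn, S. P. and Tweedie, R. L. (1993). *Markov Chains and Stochastic Stability*. Springer.

Michel, P., Mischler, S. and Perthame, B. (2005). General relative entropy inequality: an illustration on growth models. *Journal de Mathématiques Pures et Appliquées* 84, 1235–1260.

Mykland, P., Tierney, L. and Yu, B. (1995). Regeneration in Markov chain samplers. *Journal of the American Statistical Association* 90, 233–241.

Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 43, 309–318.

Nummelin, E. (1984). *General Irreducible Markov Chains and Non-Negative Operators*. Cambridge University Press.

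Raugi, A. (1984). Un théorème de Choquet–Deny pour les semi-groupes abéliens. In *Théorie du Potentiel*, Lecture Notes in Mathematics 1096. Springer.
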